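# Implicit Regularization of the Bregman Proximal Point Algorithm: A Short Proof of ℓ₁-Margin Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

On separable data with the exponential loss, the Bregman proximal point algorithm (BPPA) with the Kullback-Leibler (KL) divergence on the parameters maximizes the $\ell_1$-margin. We give a short, self-contained proof of all five parts of this theorem of Anonymous (2026). One tangent inequality bounds the summed gap of a soft margin. Comparing each iterate with a rescaled copy of its predecessor shows that the soft margin never decreases once it is nonnegative, so the bound passes to the last iterate. No preliminary estimate of the loss, the norm or the step length is needed. The proof also gives a smaller constant and a margin rate, and it gives convergence for all stepsizes with a divergent sum. The same use of tangents proves the alignment bound of that paper without its curvature conditions.

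## 1 Introduction

When a linear classifier is trained on separable data, many directions drive the loss to zero, and the optimizer decides which one is reached. Anonymous (2026), called the *source paper* below, studies how this choice depends on the divergence in BPPA. Its Theorem 4.2 shows that the KL divergence on the parameters selects the maximum $\ell_1$-margin for every constant stepsize. The authors single out that proof as their technical contribution, and we take it as the main theorem. Much of the proof is spent controlling discretization errors, which leads us to ask:

**Q:** *Can the theorem be proved without estimating how far one step moves?*

**The main difficulty and our approach.** The existing proof expands a multiplicative-weights potential at the *old* iterate. Summing the resulting errors requires a loss rate and a step bound in advance. The outcome is an averaged margin bound, and a further argument on disjoint time intervals turns it into a limit.

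We expand at the *new* iterate, where BPPA evaluates its gradient. The remainder then has the favorable sign and can be dropped. We also use the fact that the cheapest way, in KL divergence, to reach a given total mass is to rescale the current weights. The proximal step must therefore do at least as well as this rescaling. This makes a soft margin monotone and replaces the interval argument.

This approach has two consequences.

First, it proves the whole KL theorem from one telescoping sum and one comparison (Theorem 3.3). It also yields a margin rate and convergence under adaptive stepsizes, both of which the source paper leaves open. Table 1 compares the two proofs.

Second, it reduces the general margin guarantee of the source paper, its Theorem 3.5, to a one-line inequality and the classical loss bound (Theorem 4.1). We do not revisit the explicit computations for quadratic and prediction-space divergences.

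**Relation to prior work.** The proof in the source paper is the only one we know for the discrete KL algorithm. From it we keep the potential, which goes back to multiplicative weights (Freund & Schapire, 1999), the estimates (8) and (9), and the final deductions of parts (b) and (d). Pesme et al. (2024) obtain the $\ell_1$ limit for mirror flow. The discrete analyses of Sun et al. (2023) and Yang et al. (2026) require homogeneous potentials. Chizat & Bach (2020, Proposition 6) use a related mirror-ascent argument to bound the $\ell_1$-margin of the best iterate of an explicit method with decaying steps.

Soft margins of the kind used here come from boosting (Rudin et al., 2007). Lyu & Li (2020) prove their monotonicity under gradient flow and deduce loss and norm rates from it. For gradient descent they modify the margin and restrict the stepsize. Closest to our argument, Jacobs & Montúfar (2026, Theorem 4.5) show that the same ratio we use is monotone along mirror *flow* once it is positive. What we add is the rescaling comparison, which gives exact monotonicity for proximal steps of any size. Combining a telescoping sum with monotonicity is the classical route to last-iterate bounds for BPPA (Chen & Teboulle, 1993).

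## 2 Problem Setup

**Notation.** The signed samples are $z_i=y_ix_i\in\mathbb R^d$ for $i\in[n]$. The loss, the smallest logit and its soft version are

$$\mathcal L(\theta)=\frac1n\sum_i e^{-\langle\theta,z_i\rangle},\qquad m(\theta)=\min_i\langle\theta,z_i\rangle,\qquad S(\theta)=-\log\big(n\mathcal L(\theta)\big).$$

Products and scalar functions of vectors act componentwise.

**Condition 1 (Separability).** *Some $u\in\mathbb R^d$ has $m(u)>0$.*

This condition is in force throughout.

**Definition 2.1 (Maximum margin).** *Given a norm $\|\cdot\|$ with dual $\|\cdot\|_*$, let $\gamma^*=\max_{\|u\|=1}m(u)>0$, let $u^*$ be any maximizer, and let $R_*=\max_i\|z_i\|_*$. For the $\ell_1$-norm we write $\gamma_1$ and $R_\infty$, and put $\mu_1(\theta)=m(\theta)/\|\theta\|_1$.*

For a convex differentiable $w$, let $D_w(x,y)=w(x)-w(y)-\langle\nabla w(y),x-y\rangle$. BPPA with stepsizes $\eta_t>0$ is

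$$\theta_0=0,\qquad \theta_{t+1}\in\operatorname*{argmin}_\theta\ \mathcal L(\theta)+\frac1{2\eta_t}D_w(\theta,\theta_t).\tag{1}$$

For this iteration and for (2) below, we write

$$\tau_t=2\eta_t\mathcal L(\theta_{t+1}),\qquad A_T=\sum_{t<T}\tau_t .$$

In both, the loss is nonincreasing, because staying at the current point incurs no penalty.

## 3 Parameter-Space KL: A Monotone Soft Margin

**Setup.** Following Kivinen & Warmuth (1997), represent the classifier as $\theta=a-b$ with positive weights $p=(a,b)\in\mathbb R^{2d}_{++}$. Let

$$\mathrm{KL}(p\|p')=\sum_k\Big(p_k\log\frac{p_k}{p'_k}-p_k+p'_k\Big)\ge0.$$

Starting from $a_0=b_0=\beta\in\mathbb R^d_{++}$, KL-BPPA is

$$p_{t+1}=\operatorname*{argmin}_{p=(a,b)}\ \mathcal L(a-b)+\frac1{2\eta_t}\mathrm{KL}(p\|p_t),\qquad \theta_t=a_t-b_t.\tag{2}$$

**Lemma 3.1 (Dual form).** *The step (2) has a unique solution. The iterates satisfy $p_t=(\beta e^{\psi_t},\beta e^{-\psi_t})$ and $\theta_t=2\beta\sinh\psi_t$, where*

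$$\psi_0=0,\qquad \psi_{t+1}=\psi_t+\tau_t\nabla S(\theta_{t+1}).\tag{3}$$

Define the *mass* $P_t=\|p_t\|_1$ and the *soft margin* $\rho_t=S(\theta_t)/P_t$.

**Lemma 3.2 (Monotonicity).** *If $\rho_t\ge0$, then $\rho_{t+1}\ge\rho_t$.*

With $\beta_{\min}=\min_j\beta_j$ and $P_0=2\|\beta\|_1$, set

$$C_0=\log\frac{P_0}{\beta_{\min}}+\frac{\log n}{\gamma_1\beta_{\min}},\qquad C_\infty=C_0+\frac{R_\infty P_0}{\gamma_1\beta_{\min}}.\tag{4}$$

**Theorem 3.3 (Maximum $\ell_1$-margin).** *Run (2) with any positive stepsizes such that $\sum_t\eta_t=\infty$.*

*(0) (loss and norm) If the stepsize is constant, then $\mathcal L(\theta_t)=\mathcal O(\log\log t/t)$, $\ \|\theta_t\|_1\sim\gamma_1^{-1}\log t$, and $A_t\sim\gamma_1^{-1}\log\log t$.*

*(a) (summed gap) $\sum_{t\ge0}\tau_t\big(\gamma_1-\mu_1(\theta_{t+1})\big)\le C_\infty$.*

*(b) (support) For all $T$, $\|\psi_T\|_\infty-\langle\psi_T,u^*\rangle\le C_0$. Whenever $u_j^*\ne0$,*

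$$\operatorname{sign}(u_j^*)\,\psi_{T,j}\ge\|\psi_T\|_\infty-\frac{C_0}{|u_j^*|},\qquad \liminf_{T\to\infty}\frac{\operatorname{sign}(u_j^*)\,\theta_{T,j}}{\|\theta_T\|_\infty}>0.$$

*(c) (margin) $\mu_1(\theta_T)\to\gamma_1$. More precisely, $A_T\to\infty$, and once $A_T>C_0/\gamma_1$,*

$$\gamma_1\ \ge\ \mu_1(\theta_T)\ \ge\ \rho_T\ \ge\ \gamma_1-\frac{C_0}{A_T}.\tag{5}$$

*(d) (direction) All limit points of $\theta_t/\|\theta_t\|_1$ maximize the $\ell_1$-margin. When the maximizer is unique, the sequence converges to it.*

For a constant stepsize $\eta$, this contains Theorem 4.2 of the source paper part by part. The loss bound there is $\mathcal O(\log t\log\log t/t)$, and the norm is determined up to $\log\log t$ factors. The constant there exceeds our $C_\infty$: its terms with denominator $\gamma_1\beta_{\min}$ carry a factor $e^{2\eta\gamma_1}$, and it has an extra term proportional to $\sum_t\tau_t^2$.

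**Proof idea.** The logarithm of the mass is convex in $\psi$. Its tangent at the new iterate shows that it grows by at most $\tau_t(\rho_{t+1}+\log n/P_{t+1})$ per step. Testing $\psi_T$ against $u^*$ shows that it reaches at least $\gamma_1A_T+\log\beta_{\min}$. Hence $\sum_t\tau_t(\gamma_1-\rho_{t+1})\le C_0$, and Lemma 3.2 transfers this bound to the last iterate. Part (0) is deduced afterwards. Appendix C gives the complete proof.

We note two by-products. First, for a constant stepsize, (0) and (c) bound the margin gap by $\mathcal O(1/\log\log t)$. Second, parts (a)–(d) cover the adaptive rule $\eta_t=\alpha_t/\mathcal L(\theta_t)$ whenever $\sum_t\alpha_t=\infty$, since $\mathcal L(\theta_t)\le1$.

## 4 Uniform Alignment: The Margin Bound Without Curvature

Taking the tangent at the new iterate also shortens the analysis of (1) in an arbitrary norm. The following condition is from the source paper.

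**Condition 2 (Uniform alignment).** *There is $c_w>0$ such that, for all $x,y$,*

$$\langle\nabla w(x)-\nabla w(y),x-y\rangle\ge c_w\|\nabla w(x)-\nabla w(y)\|_*\,\|x-y\|.$$

**Theorem 4.1 (Alignment bound).** *Under Condition 2, every sequence satisfying (1) obeys*

$$m(\theta_T)\ge S(\theta_T)\ge c_w\gamma^*\|\theta_T\|-\log n.\tag{6}$$

*Suppose also that $\eta_t=\eta$ and that $D_w(su^*,0)\le C_G(1+s)^r$ for all $s\ge0$. Then:*

*(i) $\mathcal L(\theta_T)\le\big[1+C_G(1+\log(2\eta T)/\gamma^*)^r\big]/(2\eta T)$ whenever $2\eta T\ge1$;*

*(ii) $m(\theta_T)/\|\theta_T\|\ge c_w\gamma^*-\mathcal O(1/\log T)$, so its lower limit is at least $c_w\gamma^*$.*

Theorem 3.5 of the source paper assumes a curvature condition for the limit, and square-summable steps for the rate. Neither is needed here. Remark D.1 recovers the auxiliary facts that it draws from curvature.

**Proof idea.** We follow the path-length argument of Li et al. (2021) and the source paper, but use the concavity of $S$ in place of the convexity of $\mathcal L$. Each step then raises $S$ by at least $c_w\gamma^*$ times its length, with no defect term (Appendix D).

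## 5 Conclusion

The answer to **Q** is yes. An implicit step gives the remainder of the tangent inequality the right sign, and optimality against one rescaled competitor makes the soft margin monotone. We have not tried to optimize the loss and margin rates. The argument uses exact minimization, so it does not apply as written to explicit mirror descent.

## A Summary of the Simplification

**Table 1:** The two proofs of the KL theorem. Numbers in the middle column refer to the source paper.

| Task | Source paper | This paper |
|---|---|---|
| Preparation | Dual form, hyperbolic-entropy estimates, three-point comparison, and bounds on loss, norm and steps (Lemmas 4.1, E.1, C.3, C.4; Proposition E.2) | Dual form |
| Growth of the potential | Hoeffding's lemma, then a transfer from $\theta_t$ to $\theta_{t+1}$ | A tangent inequality |
| Error series | Three, two of which need the loss rate | One, bounded by an integral |
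| Last iterate | Lipschitz estimate for the margin, then a contradiction on disjoint intervals | Comparison with a rescaled iterate |

## B Tools from Convex Analysis

We use two textbook facts: log-sum-exp is convex, and KL is nonnegative. The next lemma lists the properties of $S$ that we need.

**Lemma B.1 (Soft minimum).** *For all $\theta,u\in\mathbb R^d$ and every norm:*

*(i) $-\nabla\mathcal L(\theta)=\mathcal L(\theta)\nabla S(\theta)$, $\ \langle u,\nabla S(\theta)\rangle\ge m(u)$, and $\gamma^*\le\|\nabla S(\theta)\|_*\le R_*$;*

*(ii) $S(\theta)\le m(\theta)\le\gamma^*\|\theta\|$;*

*(iii) $S$ is concave, and $\langle\theta,\nabla S(\theta)\rangle\le S(\theta)+\log n$;*

*(iv) $S(\lambda\theta)\ge\lambda S(\theta)$ for $\lambda\ge1$.*

*Proof.* Let $e_i=e^{-\langle\theta,z_i\rangle}$, so that $S(\theta)=-\log\sum_ie_i$.

(i) The gradient $\nabla S(\theta)=\sum_ie_iz_i/\sum_ie_i$ is a convex combination of the $z_i$. For the lower bound on its norm, take $u=u^*$.

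(ii) Use $\sum_ie_i\ge\max_ie_i$ and the definition of $\gamma^*$.

(iii) The function $-S$ is a log-sum-exp of linear functions. Concavity gives $-\log n=S(0)\le S(\theta)-\langle\theta,\nabla S(\theta)\rangle$.

(iv) This is the inequality $\sum_ie_i^\lambda\le(\sum_ie_i)^\lambda$. □

## C Proofs in Section 3

**Reading guide.** We derive the dual form and the two tangent inequalities (7). The left one is used for monotonicity. The right one telescopes to (10), from which we read off the theorem.

### Proof of Lemma 3.1

The objective in (2) is continuous, strictly convex and coercive on the closed orthant. Its minimizer is interior because $x\log x$ has slope $-\infty$ at $0$. By Lemma B.1(i), stationarity reads

$$\log(a_{t+1}/a_t)=\tau_t\nabla S(\theta_{t+1})=-\log(b_{t+1}/b_t),$$

and the claim follows by induction. □

### The tangent inequalities

Let $\Phi(\psi)=\log\sum_j\beta_j(e^{\psi_j}+e^{-\psi_j})$. This function is convex, with $\Phi(\psi_t)=\log P_t$ and $\nabla\Phi(\psi_t)=\theta_t/P_t$. By (3), its tangents at $\psi_t$ and at $\psi_{t+1}$ give

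$$\frac{\tau_t\langle\theta_t,\nabla S(\theta_{t+1})\rangle}{P_t}\le\log\frac{P_{t+1}}{P_t}\le\frac{\tau_t\langle\theta_{t+1},\nabla S(\theta_{t+1})\rangle}{P_{t+1}}.$$

Apply Lemma B.1(i) and (ii) on the left, and (iii) on the right:

$$\tau_t\rho_t\ \le\ \log\frac{P_{t+1}}{P_t}\ \le\ \tau_t\Big(\rho_{t+1}+\frac{\log n}{P_{t+1}}\Big).\tag{7}$$

### Proof of Lemma 3.2

Put $\lambda=P_{t+1}/P_t$. Since $\rho_t\ge0$, (7) gives $\lambda\ge1$. The vectors $\lambda p_t$ and $p_{t+1}$ have equal mass, so

$$\mathrm{KL}(p_{t+1}\|p_t)-\mathrm{KL}(\lambda p_t\|p_t)=\sum_kp_{t+1,k}\log\frac{p_{t+1,k}}{\lambda p_{t,k}}=\mathrm{KL}(p_{t+1}\|\lambda p_t)\ge0.$$

Thus the minimizer $p_{t+1}$ of (2) pays at least the penalty of the competitor $\lambda p_t$, which forces $\mathcal L(\theta_{t+1})\le\mathcal L(\lambda\theta_t)$. By Lemma B.1(iv),

$$S(\theta_{t+1})\ge S(\lambda\theta_t)\ge\lambda S(\theta_t).$$

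Divide by $P_{t+1}=\lambda P_t$. □

### Proof of Theorem 3.3

**The telescoping sum.** By Lemma 3.1, $\|u^*\|_1=1$ and Lemma B.1(i),

$$\log\frac{P_T}{\beta_{\min}}\ \ge\ \|\psi_T\|_\infty\ \ge\ \langle\psi_T,u^*\rangle\ \ge\ \gamma_1A_T.\tag{8}$$

In particular $\theta_T\ne0$ for $T\ge1$, and

$$\sum_{t\ge0}\frac{\tau_t}{P_{t+1}}\le\frac1{\beta_{\min}}\sum_{t\ge0}(A_{t+1}-A_t)e^{-\gamma_1A_{t+1}}\le\frac1{\beta_{\min}}\int_0^\infty e^{-\gamma_1s}\,ds=\frac1{\gamma_1\beta_{\min}}.\tag{9}$$

Sum the right inequality of (7) over $t<T$. With (9) and the first inequality of (8), this gives $\|\psi_T\|_\infty\le C_0+\sum_{t<T}\tau_t\rho_{t+1}$, that is,

$$\big(\|\psi_T\|_\infty-\gamma_1A_T\big)+\sum_{t<T}\tau_t(\gamma_1-\rho_{t+1})\ \le\ C_0.\tag{10}$$

The first bracket is nonnegative by (8). So is every summand, because $S(\theta_t)\le\gamma_1\|\theta_t\|_1\le\gamma_1P_t$.

**Part (a).** We have $P_t-\|\theta_t\|_1=\sum_j2\beta_je^{-|\psi_{t,j}|}\in[0,P_0]$ and $|\mu_1|\le R_\infty$. Hence, for $t\ge1$,

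$$\rho_t\le\mu_1(\theta_t)\frac{\|\theta_t\|_1}{P_t}\le\mu_1(\theta_t)+\frac{R_\infty P_0}{P_t}.$$

Insert this in (10) and apply (9).

**Part (c).** Suppose $A_t$ were bounded. By (3), $\psi_t$ and hence $\theta_t$ would be bounded. Then $\inf_t\mathcal L(\theta_t)>0$, so $\sum_t\eta_t=\infty$ would give $\sum_t\tau_t=\infty$, a contradiction. Thus $A_T\to\infty$.

By Lemma 3.2, $\rho_{t+1}\le\max(\rho_T,0)$ for all $t<T$. So (10) yields

$$A_T\big(\gamma_1-\max(\rho_T,0)\big)\le C_0.$$

If $A_T>C_0/\gamma_1$, this forces $\rho_T\ge\gamma_1-C_0/A_T>0$. Then $S(\theta_T)>0$, so $\mu_1(\theta_T)\ge S(\theta_T)/\|\theta_T\|_1\ge\rho_T$. This proves (5).

**Part (d).** By (c) and the continuity of $m$, every limit point $u$ has $\|u\|_1=1$ and $m(u)=\gamma_1$. A bounded sequence with a single limit point converges.

**Part (b).** Write $M_T=\|\psi_T\|_\infty$ and $\sigma_j=\operatorname{sign}(u_j^*)$. By (8) and (10),

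$$\sum_j|u_j^*|\,(M_T-\sigma_j\psi_{T,j})=M_T-\langle\psi_T,u^*\rangle\le M_T-\gamma_1A_T\le C_0.$$

The terms on the left are nonnegative, so each is at most $C_0$. Since $M_T\ge\gamma_1A_T\to\infty$, for $u_j^*\neq0$ and large $T$ we obtain

$$\frac{\sigma_j\theta_{T,j}}{\|\theta_T\|_\infty}\ge\frac{\beta_j\sinh(M_T-C_0/|u_j^*|)}{\|\beta\|_\infty\sinh M_T}\ \longrightarrow\ \frac{\beta_j}{\|\beta\|_\infty}e^{-C_0/|u_j^*|}>0.$$

**Part (0).** Let $\eta_t=\eta$, so that $\tau_t=(2\eta/n)e^{-\rho_{t+1}P_{t+1}}$. By (c) and (8), $\rho_t\to\gamma_1$ and $P_t\to\infty$. The inequality $1-1/x\le\log x$ and (7) give

$$P_{t+1}-P_t\le\tau_t(\gamma_1P_{t+1}+\log n).$$

Fix $0<\kappa<\gamma_1$. By convexity of the exponential,

$$e^{\kappa P_{t+1}}-e^{\kappa P_t}\le\kappa e^{\kappa P_{t+1}}(P_{t+1}-P_t)\le2\eta\kappa\,(\gamma_1P_{t+1}+\log n)\,e^{-(\rho_{t+1}-\kappa)P_{t+1}}\longrightarrow0.$$

So $e^{\kappa P_t}=\mathcal O(t)$ for every such $\kappa$, and therefore

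$$\|\theta_t\|_1\le P_t\le(1+o(1))\,\gamma_1^{-1}\log t.$$

Since the loss is nonincreasing, (8) now gives

$$2\eta t\,\mathcal L(\theta_t)\le A_t\le\gamma_1^{-1}\log\log t+\mathcal O(1).$$

This is the loss bound. It implies the matching lower bound on the norm,

$$\gamma_1\|\theta_t\|_1\ge S(\theta_t)=-\log\big(n\mathcal L(\theta_t)\big)\ge(1-o(1))\log t.$$

Finally, $P_t\le P_0e^{M_t}$ and (10) give $\gamma_1A_t\ge\log(P_t/P_0)-C_0=\log\log t-\mathcal O(1)$. □

## D Proofs in Section 4

### Proof of Theorem 4.1

Let $\Delta_t=\theta_{t+1}-\theta_t$. Stationarity in (1) says that

$$\Delta_t^*:=\nabla w(\theta_{t+1})-\nabla w(\theta_t)=-2\eta_t\nabla\mathcal L(\theta_{t+1})=\tau_t\nabla S(\theta_{t+1}).$$

Concavity of $S$, Condition 2 and Lemma B.1(i) give

$$S(\theta_{t+1})-S(\theta_t)\ge\langle\nabla S(\theta_{t+1}),\Delta_t\rangle\ge c_w\|\nabla S(\theta_{t+1})\|_*\|\Delta_t\|\ge c_w\gamma^*\|\Delta_t\|.$$

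Summing, with $S(0)=-\log n$ and $\sum_{t<T}\|\Delta_t\|\ge\|\theta_T\|$, proves (6).

**Part (i).** This is the argument of Chen & Teboulle (1993), with the comparison point used in the source paper. For any $u$, convexity of $\mathcal L$ and expansion of the divergences give

$$2\eta\big(\mathcal L(\theta_{t+1})-\mathcal L(u)\big)\le\langle\Delta_t^*,u-\theta_{t+1}\rangle=D_w(u,\theta_t)-D_w(u,\theta_{t+1})-D_w(\theta_{t+1},\theta_t).$$

Sum over $t<T$. Since $D_w\ge0$ and the loss is nonincreasing,

$$\mathcal L(\theta_T)\le\mathcal L(u)+\frac{D_w(u,0)}{2\eta T}.$$

Take $u=su^*$ with $s=\log(2\eta T)/\gamma^*$, for which $\mathcal L(u)\le e^{-s\gamma^*}=1/(2\eta T)$.

**Part (ii).** By Lemma B.1(ii) and part (i), $\gamma^*\|\theta_T\|\ge S(\theta_T)\ge(1-o(1))\log T$. Divide (6) by $\|\theta_T\|$. □

**Remark D.1 (The curvature conditions).** The source paper assumes one of the following, with $\lambda_0,\mu_p>0$:

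- (a) $\langle\nabla w(x)-\nabla w(y),x-y\rangle\ge\lambda_0(1+\max(\|x\|,\|y\|))^{-a}\|x-y\|^2$ for some $a<2$;
- (b) $D_w(x,y)\ge\frac{\mu_p}{p}\|x-y\|^p$ for some $p\ge2$.

Under either one, the convex function $D_w(\cdot,\theta_t)$ has a unique minimizer and is therefore coercive. Hence the iterates (1) exist and Theorem 4.1 applies.

The source theorem also records that $\sum_t\|\Delta_t\|^2<\infty$ under (a), and under (b) with $p<3$. To recover this, write $\ell_t=\mathcal L(\theta_{t+1})$. Then $\|\Delta_t^*\|_*\le2\eta R_*\ell_t$, and (6) bounds both $\|\theta_t\|$ and $\|\theta_{t+1}\|$ by $\log(1/\ell_t)/(c_w\gamma^*)$. Using $\langle\Delta_t^*,\Delta_t\rangle\le\|\Delta_t^*\|_*\|\Delta_t\|$, condition (a) gives

$$\|\Delta_t\|=\mathcal O\big(\ell_t\log^2(e/\ell_t)\big)=\mathcal O(\ell_t^{2/3}).$$

Since $D_w(\theta_{t+1},\theta_t)\le\langle\Delta_t^*,\Delta_t\rangle$, condition (b) gives $\|\Delta_t\|=\mathcal O(\ell_t^{1/(p-1)})$. By part (i), both bounds are square-summable in the stated cases.
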